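\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\tn}{tn}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the exact convergence rate of the Douglas--Rachford splitting algorithm under curvature bounds and cocoercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After $N$ iterations of the Douglas--Rachford splitting (DRS) method in a Euclidean space, the squared residual is at most $(N-1)^{N-1}/N^N$ times the squared initial distance to a fixed point, and this bound is sharp. We prove the same bound for the underlying averaged iteration in every CAT(0) space, and we determine the exact rate, for every $N$, under any positive upper curvature bound. Under a negative upper curvature bound we find the sharp asymptotic constant, which stays bounded as the initial distance grows. In each case the matching example is a convex feasibility problem with two geodesics. Finally, we obtain the sharp asymptotic rate in a Euclidean space when one operator is cocoercive and the other is a subdifferential. This rate is better than the general one, and it disproves a conjecture of Abbaszadehpeivasti and Zamani.
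\end{abstract}

\noindent\textbf{Key words:} Douglas--Rachford splitting method, Convergence rate, CAT($\kappa$) space, Cocoercivity

\section{Introduction}
Let $A,B:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ be maximally monotone. Our starting point is the inclusion
\begin{equation}\label{P}
\underset{x\in\mathbb{R}^n}{\text{find}}\quad 0\in Ax+Bx .
\end{equation}
When $A$ and $B$ are normal cone operators, \eqref{P} asks for a common point of two convex sets. A standard method for \eqref{P} is Douglas--Rachford splitting (DRS) \cite{LM,BC}, which we recall in Algorithm~\ref{DRS}.

\begin{algorithm}
\caption{The DRS method}\label{DRS}
Choose $\gamma>0$, $\lambda\in(0,2)$ and $w^1\in\mathbb{R}^n$. For $k=1,\dots,N$ compute
\begin{enumerate}[label=\roman*)]
\item $x^k=J_{\gamma B}(w^k)$,
\item $y^k=J_{\gamma A}(2x^k-w^k)$,
\item $w^{k+1}=w^k+\lambda(y^k-x^k)$.
\end{enumerate}
\end{algorithm}

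The operator $S=R_{\gamma A}R_{\gamma B}$ is nonexpansive, and each iteration moves along the segment from $w^k$ to $Sw^k$:
\begin{equation}\label{KM}
w^{k+1}=Tw^k:=\left(1-\tfrac{\lambda}{2}\right)w^k\oplus\tfrac{\lambda}{2}Sw^k .
\end{equation}
Abbaszadehpeivasti and Zamani \cite[Theorems 1 and 2]{AZ} proved that, for $\lambda=1$ and every nonexpansive $S:\mathbb{R}^n\to\mathbb{R}^n$ with a fixed point $w^\star$,
\begin{equation}\label{known}
\|Tw^N-w^N\|^2\le\theta_N\|w^1-w^\star\|^2,\qquad \theta_N=\frac{(N-1)^{N-1}}{N^N}\sim\frac1{eN},
\end{equation}
and that two lines in the plane give equality. Gu and Yang \cite{GY} obtained this rate for the proximal point method. Lieder \cite[Theorem 4.9]{Lieder} obtained it, with the extra factor $\frac{\lambda}{2-\lambda}$, for a range of $\lambda\ge1$. These results come from performance estimation \cite{DT}, which works with Gram matrices and thus presupposes an inner product.

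Iteration \eqref{KM} itself needs only geodesics. Fern\'andez-Le\'on and Nicolae \cite{FN} studied DRS for feasibility problems in spaces of constant curvature, and Bergmann et al.\ \cite{BPS} applied it to manifold-valued images. In CAT(0) spaces the residual of \eqref{KM} is known to be $O(N^{-1/2})$ \cite{Leu,FC}; the usual telescoping argument gives \eqref{known} with $1/N$ in place of $\theta_N$. Convergence under a positive curvature bound is treated in \cite{HFLL}. We are not aware of an exact rate in any of these settings.

We strengthen \eqref{known} in two directions. The first replaces $\mathbb{R}^n$ by any space of curvature at most $\kappa$.

\begin{assumption}\label{A}
$(X,d)$ is a CAT($\kappa$) space, $S:X\to X$ is nonexpansive, $Sw^\star=w^\star$, and $\{w^k\}$ is generated by \eqref{KM}. Moreover, $N\ge2$ and $R:=d(w^1,w^\star)>0$, with $R<\pi/(2\sqrt\kappa)$ if $\kappa>0$.
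\end{assumption}

Our main result is that for $\lambda=1$, every $\kappa\ge0$ and every $N$,
\begin{equation}\label{main}
t\,(1+\kappa t)^{N-1}\le\theta_N\tn_\kappa^2R,\qquad\text{where } t=\tn_\kappa^2 d(w^N,Tw^N).
\end{equation}
Here $\tn_\kappa r=\tan(\sqrt\kappa r)/\sqrt\kappa$ and $\tn_0r=r$. DRS attains equality for every $\kappa\geq0$, $N$ and $R$. Bound \eqref{known} is the case $\kappa=0$, $X=\mathbb{R}^n$. For $\kappa<0$ we determine the worst case asymptotically, and we give a bound whose leading term does not involve $R$.

The second direction was proposed in \cite{AZ}. It is shown there that $\beta$-cocoercivity of $B$ alone does not improve \eqref{known}, and an $O(N^{-2})$ bound is conjectured when, in addition, $A$ is a subdifferential. We prove that the worst-case value of $\|Tw^N-w^N\|^2/\|w^1-w^\star\|^2$ in this class is
\[
\frac{\lambda}{2-\lambda+2\beta/\gamma}\,\theta_N\left(1+O(N^{-1})\right).
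\]
Hence, for $\lambda=1$, rate \eqref{known} improves asymptotically by the factor $1+2\beta/\gamma$ and by no more.

Section~\ref{S2} collects the geometric facts that we need. Sections~\ref{S3}, \ref{S4} and \ref{S5} treat zero, positive and negative upper curvature bounds. Section~\ref{S6} deals with cocoercivity.

\section{Terminology and notation}\label{S2}
We write $J_A=(I+A)^{-1}$ and $R_A=2J_A-I$. An operator $B:\mathbb{R}^n\to\mathbb{R}^n$ is $\beta$-cocoercive, with $\beta>0$, if $\ip{Bx-By}{x-y}\ge\beta\|Bx-By\|^2$ for all $x,y$.

Our reference for metric geometry is \cite{BH}. In a CAT($\kappa$) space, geodesic triangles are at least as thin as their comparison triangles in the model plane of curvature $\kappa$. For $\kappa>0$ this is required for perimeters below $2\pi/\sqrt\kappa$. Hilbert spaces, Hadamard manifolds and metric trees are CAT(0), and so is every CAT($-1$) space. After rescaling the metric we may assume $\kappa\in\{-1,0,1\}$.

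The point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$ is denoted by $(1-t)x\oplus ty$. Under Assumption~\ref{A}, the closed ball of radius $R$ about $w^\star$ is convex, uniquely geodesic and invariant under $S$. Thus \eqref{KM} is well defined and stays in this ball. We put
\[
r_k=d(w^k,w^\star),\qquad \delta_k=\tfrac12d(w^k,Sw^k),
\]
so that $d(w^k,Tw^k)=\lambda\delta_k$ and $\delta_k\le r_k$. We use the following standard facts.
\begin{enumerate}[label=\roman*)]
\item In a CAT(0) space,
\begin{equation}\label{CN}
d(z,(1-t)x\oplus ty)^2\le(1-t)d(z,x)^2+t\,d(z,y)^2-t(1-t)d(x,y)^2 .
\end{equation}
\item In a CAT($-1$) space, the midpoint $p$ of $[x,y]$ satisfies
\begin{equation}\label{CH}
2\cosh\left(\tfrac12d(x,y)\right)\cosh d(z,p)\le\cosh d(z,x)+\cosh d(z,y).
\end{equation}
\item Alexandrov angles at a point obey the triangle inequality, and the two parts of a geodesic meet at angle $\pi$. In a CAT($-1$) space, each angle of a triangle is at most the corresponding angle of its hyperbolic comparison triangle.
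\item Let $Y$ be a CAT(1) space of diameter less than $\pi$. Its Euclidean cone consists of the pairs $(\ell,x)\in[0,\infty)\times Y$, where all pairs with $\ell=0$ are identified, with squared distance $\ell^2+\ell'^2-2\ell\ell'\cos d(x,x')$. By Berestovskii's theorem \cite[Theorem II.3.14]{BH}, this cone is CAT(0).
\end{enumerate}

\section{Sublinear convergence in CAT(0) spaces}\label{S3}
In this section we extend \eqref{known} to CAT(0) spaces. We prove a stronger inequality with a free parameter $\tau$, which will later account for curvature. We first record an identity for real sequences. For $\tau=0$, its weights are proportional to the multipliers used in \cite{GY,AZ}.

\begin{lemma}\label{L}
Let $N\ge2$, $\mu>0$ and $\tau\in[0,1/\mu)$, and set
\[
s=\tau+\frac{1-\mu\tau}{\mu N},\qquad\rho=1-\mu s,\qquad\omega_k=\frac{k}{N-1}\rho^{N-1-k}.
\]
Given real numbers $R,c_1,\dots,c_N$, let $\bar a_k=R^2-\mu\sum_{j<k}c_j$ and $D_k=c_k-s\bar a_k$. Then $\rho=(N-1)\mu(s-\tau)\in(0,1)$ and
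\begin{equation}\label{id}
c_N+\mu\tau\sum_{k=1}^{N-1}c_k=\left(\tau+\frac{\theta_N}{\mu}(1-\mu\tau)^N\right)R^2+\sum_{k=1}^{N-1}\omega_k(D_{k+1}-\rho D_k).
\end{equation}
\end{lemma}
\begin{proof}
We have $\rho=\frac{N-1}{N}(1-\mu\tau)$. This gives the first claim, and also $(s-\tau)\rho^{N-1}=\theta_N(1-\mu\tau)^N/\mu$. For any sequence $\{D_k\}$, summation by parts yields
\begin{equation}\label{abel}
\sum_{k=1}^{N-1}\omega_k(D_{k+1}-\rho D_k)=D_N-\mu(s-\tau)\sum_{k=1}^{N-1}\rho^{N-1-k}D_k .
\end{equation}
Since $\bar a_{k+1}=\rho\bar a_k-\mu D_k$, we have $\bar a_N=\rho^{N-1}R^2-\mu\sum_{k<N}\rho^{N-1-k}D_k$. The left side of \eqref{id} equals $\tau R^2+D_N+(s-\tau)\bar a_N$, and \eqref{id} follows.
\end{proof}

The proof in \cite{AZ} discards squared norms of linear combinations of iterates, which have no meaning in a metric space. We replace each of them by a triangle inequality through an auxiliary point.

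\begin{theorem}\label{T0}
Let Assumption~\ref{A} hold with $\kappa=0$, and let $\mu=\lambda(2-\lambda)$. If $\lambda\in[1,2)$, then for every $\tau\in[0,1/\mu)$,
\begin{equation}\label{strong}
\delta_N^2+\mu\tau\sum_{k=1}^{N-1}\delta_k^2\le\left(\tau+\frac{\theta_N}{\mu}(1-\mu\tau)^N\right)R^2 .
\end{equation}
Moreover, for every $\lambda\in(0,2)$,
\begin{equation}\label{rate0}
d(w^N,Tw^N)^2\le\frac{\lambda}{2-\lambda}\left(\theta_N+\frac{2\max(1-\lambda,0)}{\lambda N^2}\right)R^2 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\lambda\in(0,2)$. We use the notation of Lemma~\ref{L} with $c_k=\delta_k^2$. Put $a_k=r_k^2$ and $e_k=\frac14\left(a_k-d(Sw^k,w^\star)^2\right)\ge0$. By \eqref{CN},
\begin{equation}\label{fejer}
a_{k+1}\le a_k-\mu c_k-2\lambda e_k .
\end{equation}
Thus $h_k=\bar a_k-a_k$ satisfies $h_1=0$ and $h_{k+1}-h_k\ge2\lambda e_k$.

Consider the point $p=\frac\lambda2w^{k+1}\oplus(1-\frac\lambda2)Sw^{k+1}$. We have $d(Sw^k,w^{k+1})=(2-\lambda)\delta_k$ and $d(Sw^k,Sw^{k+1})\le\lambda\delta_k$. Applying \eqref{CN} with $z=w^\star$ and with $z=Sw^k$ gives
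\[
d(w^\star,p)^2\le a_{k+1}-\mu c_{k+1}-2(2-\lambda)e_{k+1},\qquad d(Sw^k,p)^2\le\mu(c_k-c_{k+1}).
\]
Since $\rho+\mu s=1$, the triangle and Cauchy--Schwarz inequalities imply
\[
a_k-4e_k=d(Sw^k,w^\star)^2\le\frac{d(w^\star,p)^2}{\rho}+\frac{d(Sw^k,p)^2}{\mu s}.
\]
We insert the two preceding bounds and multiply by $s\rho$ to get
\[
c_{k+1}-\rho c_k\le s\left(a_{k+1}-\rho a_k+4\rho e_k-2(2-\lambda)e_{k+1}\right).
\]
As $h_{k+1}-\rho h_k\ge2\lambda\rho e_k+\mu sh_{k+1}$, it follows that
\[
D_{k+1}-\rho D_k\le-2s(2-\lambda)(e_{k+1}-\rho e_k)-\mu s^2h_{k+1}.
\]
We sum these inequalities with the weights $\omega_k$. By \eqref{abel}, applied to $\{e_k\}$,
\[
-\sum_{k<N}\omega_k(e_{k+1}-\rho e_k)\le\mu s\sum_{k<N}e_k .
\]
Also $\sum_{k<N}\omega_kh_{k+1}\ge h_N\ge2\lambda\sum_{k<N}e_k$. Hence
\[
\sum_{k=1}^{N-1}\omega_k(D_{k+1}-\rho D_k)\le4\mu s^2(1-\lambda)\sum_{k=1}^{N-1}e_k .
\]
For $\lambda\ge1$ the right side is nonpositive, and \eqref{id} gives \eqref{strong}. To obtain \eqref{rate0}, take $\tau=0$, so that $s=1/(\mu N)$, and note that $\sum_ke_k\le R^2/(2\lambda)$ by \eqref{fejer}.
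\end{proof}

In particular, both \eqref{known} and Lieder's bound hold unchanged in every CAT(0) space.

\section{Sublinear convergence under a positive curvature bound}\label{S4}
We now prove \eqref{main} for $\kappa=1$. The idea is to lift the iteration to the Euclidean cone, and then to choose $\tau$ in \eqref{strong} according to the final residual.

\begin{theorem}\label{T1}
Let Assumption~\ref{A} hold with $\kappa=1$, and let $\lambda=1$. Then $\delta_N=d(w^N,Tw^N)$ satisfies
\begin{equation}\label{rate1}
\frac{\sin^2\delta_N}{\cos^{2N}\delta_N}\le\frac{(N-1)^{N-1}}{N^N}\tan^2R .
\end{equation}
\end{theorem}
\begin{proof}
The Euclidean cone over the closed ball of radius $R$ about $w^\star$ is CAT(0). By the formula for its metric, the map $\hat S(\ell,x)=(\ell,Sx)$ is nonexpansive. It fixes $(\cos R,w^\star)$, whose distance from $(1,w^1)$ is $\sin R$.

Let $\ell_1=1$ and $\ell_{k+1}=\ell_k\cos\delta_k$. The points $(\ell_k,w^k)$ and $(\ell_k,Sw^k)$ are $2\ell_k\sin\delta_k$ apart, and $(\ell_{k+1},w^{k+1})$ is at distance $\ell_k\sin\delta_k$ from each of them. It is therefore their midpoint. Hence $\{(\ell_k,w^k)\}$ is iteration \eqref{KM} for $\hat S$, with squared residuals
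\[
\ell_k^2\sin^2\delta_k=\ell_k^2-\ell_{k+1}^2 .
\]
We apply \eqref{strong} to this sequence with $\mu=1$ and $\tau=\sin^2\delta_N\in[0,1)$. The left side is $\tau\ell_N^2+\tau(1-\ell_N^2)=\tau$, so
\[
\tau\le\left(\tau+\theta_N(1-\tau)^N\right)\sin^2R .
\]
This is \eqref{rate1}.
\end{proof}

The left side of \eqref{rate1} increases from $0$ to $\infty$ on $[0,\pi/2)$, so \eqref{rate1} is an upper bound on $\delta_N$. The condition $R<\pi/2$ cannot be dropped, because a small rotation of the sphere has constant residual along the equator.

Next we apply these results to DRS for feasibility problems in constant curvature. We realize the sphere and hyperbolic space in $\mathbb{R}^{n+1}$, with the Euclidean and the Lorentz form respectively. Then $\ip xy$ equals $\cos d(x,y)$ or $-\cosh d(x,y)$, and in both cases it decreases with the distance. We write $\sn,\cs,\tn$ for the circular or hyperbolic functions accordingly. By a closed convex set we mean the trace of a closed convex cone.

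Let $C$ be such a set and let $x$ be at distance $t$ from $C$, with $t<\pi/2$ on the sphere. Write $x=\cs(t)p+\sn(t)v$, where $p$ is the nearest point of $C$ and $v$ is a unit tangent vector at $p$ (take $v=0$ if $t=0$). The reflection of $x$ is $R_Cx=\cs(t)p-\sn(t)v$. It is nonexpansive \cite{FN}. Indeed, the optimality of $p$ gives $\ip v{p'}\le0$ for all $p'\in C$, and therefore
\[
\ip{R_Cx}{R_Cx'}-\ip x{x'}=-2\cs(t)\sn(t')\ip p{v'}-2\sn(t)\cs(t')\ip v{p'}\ge0 .
\]
For closed convex sets $P$ and $Q$ with a common point $w^\star$, DRS is iteration \eqref{KM} with $S=R_QR_P$. This is a nonexpansive self-map of the ball of radius $R$ about $w^\star$, so all our bounds apply to it. The following theorem shows that they cannot be lowered, even for such problems.

\begin{theorem}\label{Tlow}
Let $N\ge2$ and $R>0$.
\begin{enumerate}[label=\roman*)]
\item If $\lambda\in(0,2)$ and $\lambda(2-\lambda)N\ge1$, there are two lines in $\mathbb{R}^2$ for which DRS gives $d(w^N,Tw^N)^2=\frac{\lambda}{2-\lambda}\theta_NR^2$.
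\item If $\lambda=1$ and $R<\pi/2$, there are two great circles of the unit sphere in $\mathbb{R}^3$ for which DRS gives equality in \eqref{rate1}.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $P$ and $Q$ be complete geodesics of a model plane that meet at $w^\star$ at angle $\vartheta\in(0,\pi/2]$, and put $s=\sin^2\vartheta$. Then $S$ is the rotation about $w^\star$ through $2\vartheta$.

In the Euclidean plane, $r_{k+1}^2=(1-\mu s)r_k^2$ and $\delta_k^2=sr_k^2$, where $\mu=\lambda(2-\lambda)$. The choice $s=1/(\mu N)$ proves i). For $\lambda=1$ this is the example of \cite{AZ}.

Now let $\kappa=\pm1$, $\lambda=1$ and $s<1$. The triangle $w^\star w^kw^{k+1}$ has angle $\vartheta$ at $w^\star$ and a right angle at $w^{k+1}$. Thus $\tn r_{k+1}=\cos\vartheta\tn r_k$ and $\sn\delta_k=\sin\vartheta\sn r_k$, which gives
\begin{equation}\label{rot}
\tn^2r_N=(1-s)^{N-1}\tn^2R,\qquad\sn^2\delta_N=s\sn^2r_N .
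\end{equation}
On the sphere, let $\tau\in(0,1)$ solve $\tau=\theta_N(1-\tau)^N\tan^2R$, and take $s=\tau+(1-\tau)/N$. Then $(s-\tau)(1-s)^{N-1}=\theta_N(1-\tau)^N$. By \eqref{rot}, $\tan^2r_N=\tau/(s-\tau)$. Hence $\sin^2r_N=\tau/s$ and $\sin^2\delta_N=\tau$, which proves ii).
\end{proof}

For $\kappa=1$, it follows that the worst-case value of $N\delta_N^2$ tends to the positive root $\nu$ of $\nu e^{1+\nu}=\tan^2R$.

\section{Sublinear convergence under a negative curvature bound}\label{S5}
In this section we show that negative curvature improves on \eqref{known}. In flat space the worst-case residual is about $R/\sqrt{eN}$. For $\kappa=-1$, the coefficient of $N^{-1/2}$ never exceeds one.

\begin{theorem}\label{Tneg}
Let Assumption~\ref{A} hold with $\kappa=-1$, and let $\lambda=1$. Then
\begin{equation}\label{rateneg}
\tanh d(w^N,Tw^N)\le\frac1{\sqrt N}+\frac{2(R+1)}{N}.
\end{equation}
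Furthermore, let $\Lambda_N(R)$ be the supremum of $d(w^N,Tw^N)$ over all such instances, and let $\nu\in(0,1)$ solve $\nu e^{1-\nu}=\tanh^2R$. Then $N\Lambda_N(R)^2\to\nu$ as $N\to\infty$. The limit is the same if the supremum is restricted to DRS for two geodesics in the hyperbolic plane.
\end{theorem}
\begin{proof}
We may assume $\delta_N>0$. Since $2\delta_{k+1}\le d(w^{k+1},Sw^k)+d(Sw^k,Sw^{k+1})\le2\delta_k$, we have $r_k\ge\delta_k>0$ for $k\le N$. By \eqref{CH},
\begin{equation}\label{hfejer}
\cosh r_{k+1}\cosh\delta_k\le\cosh r_k .
\end{equation}
Hence $z_k=\coth\delta_k$ and $q_k=\coth r_k$ are nondecreasing, and $1<q_k\le z_k$.

\emph{Step 1: one iteration.} Consider the comparison triangle of $w^\star w^kw^{k+1}$. For $k\le N$, let $\alpha_k$ be its angle at $w^k$. For $k<N$, let $\pi-\psi_k$ be its angle at $w^{k+1}$, and put $\sigma_k=\cos\psi_k$. Set $\sigma_N=0$. The law of cosines gives
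\[
\sigma_k=\frac{\cosh r_k-\cosh r_{k+1}\cosh\delta_k}{\sinh r_{k+1}\sinh\delta_k}\quad(k<N),\qquad
\cos\alpha_k-\frac{q_k}{z_k}=\frac{\cosh r_k-\cosh r_{k+1}\cosh\delta_k}{\sinh r_k\sinh\delta_k\cosh\delta_k}.
\]
Both quantities are nonnegative by \eqref{hfejer}. Moreover,
\[
\sinh r_{k+1}\ge\sinh(r_k-\delta_k)=\sinh r_k\cosh\delta_k\,(1-q_k/z_k).
\]
Therefore
\begin{equation}\label{cosa}
\cos\alpha_k\ge\sigma_k+\frac{q_k}{z_k}(1-\sigma_k),\qquad k\le N .
\end{equation}
In the comparison triangle, the distance to $w^\star$ is convex along the side from $w^k$ to $w^{k+1}$, and its final slope is $-\sigma_k$. Thus $r_k-r_{k+1}\ge\sigma_k\delta_k$ for $k<N$, and
\begin{equation}\label{sumsig}
\sum_{k\le N}\sigma_k\le R/\delta_N\le Rz_N .
\end{equation}

For $k<N$, define $\phi_k\in[0,\pi/2)$ by $\cos\phi_k=z_k/z_{k+1}$. In the triangle with vertices $w^{k+1}$, $Sw^k$ and $Sw^{k+1}$, the sides at $w^{k+1}$ have lengths $\delta_k$ and $2\delta_{k+1}$, and the third side has length at most $\delta_k$. The cosine of its comparison angle at $w^{k+1}$ is therefore at least
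\[
\frac{\cosh\delta_k(\cosh2\delta_{k+1}-1)}{\sinh\delta_k\sinh2\delta_{k+1}}=\cos\phi_k .
\]
Since $w^{k+1}\in[w^k,Sw^k]$ and $w^{k+2}\in[w^{k+1},Sw^{k+1}]$, the Alexandrov angles at $w^{k+1}$ satisfy
\[
\pi\le\angle(w^k,w^\star)+\angle(w^\star,w^{k+2})+\angle(Sw^{k+1},Sw^k)\le(\pi-\psi_k)+\alpha_{k+1}+\phi_k .
\]
It follows that $\cos\alpha_{k+1}\le\sigma_k+\sin\phi_k$. Indeed, if $\psi_k\ge\phi_k$, we expand $\cos(\psi_k-\phi_k)$; otherwise the right side is at least $\cos\phi_k+\sin\phi_k\geq1$. Together with \eqref{cosa}, this yields
\begin{equation}\label{turn}
\sqrt{z_{k+1}^2-z_k^2}=z_{k+1}\sin\phi_k\ge q_{k+1}(1-\sigma_{k+1})+z_{k+1}(\sigma_{k+1}-\sigma_k).
\end{equation}

\emph{Step 2: summation.} Let $i\le j\le N$, and let $0<p_1\le\dots\le p_j\le p$ satisfy $p_k\le q_k$. From \eqref{turn} and the inequality $x^2\ge2p_{k+1}x-p_{k+1}^2$ we get, for $k<j$,
\[
z_{k+1}^2-z_k^2\ge p_{k+1}^2-2p^2\sigma_{k+1}-2p_{k+1}z_{k+1}(\sigma_k-\sigma_{k+1}).
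\]
The sequence $p_kz_k$ is nondecreasing and $\sigma_k\in[0,1]$. Summation by parts therefore gives $\sum_{k=i}^{j-1}p_{k+1}z_{k+1}(\sigma_k-\sigma_{k+1})\le pz_N$. Using \eqref{sumsig}, we obtain
\begin{equation}\label{sum}
z_i^2+\sum_{k=i+1}^jp_k^2\le z_N^2+2p(pR+1)z_N .
\end{equation}
For $i=1$, $j=N$ and $p_k=p=1$, this gives $N\le z_N^2+2(R+1)z_N$. Solving for $1/z_N$ proves \eqref{rateneg}.

\emph{Step 3: the sharp constant.} Fix $\epsilon\in(0,R]$, put $p=\coth\epsilon$, and let $m\le N$ be the last index with $r_m\ge\epsilon$. For $k\le m$ define
\[
Z_k=\max_{i\le k}\Big(z_i^2+\sum_{l=i+1}^kq_l^2\Big).
\]
Then $Z_k\ge z_k^2$ and $Z_{k+1}\ge Z_k+q_{k+1}^2$. By \eqref{sum}, $Z_m\le z_N^2+2p(pR+1)z_N$.

Let $f_1=\cosh^{-2}R$ and $f_{k+1}=f_kZ_k/(Z_k-1)$. As $Z_k/(Z_k-1)\le\cosh^2\delta_k$, inequality \eqref{hfejer} gives $f_k\le\cosh^{-2}r_k<1$ for $k\le m$. Hence $q_k^2\ge1/(1-f_k)$. Put
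\[
s_k=\frac{f_k}{(Z_k-1)(1-f_k)} .
\]
For $k<m$ we have $1-f_{k+1}=(1-f_k)(1-s_k)$ and
\[
(Z_{k+1}-1)(1-f_{k+1})\ge(Z_k-1)(1-f_{k+1})+1=Z_k(1-f_k),
\]
so that $s_{k+1}\le s_k$. With $x=(m-1)s_m$, it follows that $1-f_m\le e^{-x}\tanh^2R$. Consequently,
\[
\frac{m-1}{Z_m-1}=x\,\frac{1-f_m}{f_m}\le\frac{x\tanh^2R}{e^x-\tanh^2R}\le\nu ,
\]
where the last inequality is equivalent to $x+\nu\le e^{x+\nu-1}$. Thus $m-1\le\nu Z_m$.

If $m<N$, then \eqref{fejer} gives $(N-m)\delta_N^2\le r_{m+1}^2<\epsilon^2$. Hence $N-m\le\epsilon^2z_N^2$ in all cases. Adding the two estimates and dividing by $z_N^2$, we find
\[
(N-1)\tanh^2\delta_N\le\nu+\epsilon^2+2p(pR+1)\tanh\delta_N .
\]
By \eqref{rateneg}, $\delta_N\to0$ uniformly over all instances. Since $\epsilon$ is arbitrary, $\limsup_N N\Lambda_N(R)^2\le\nu$.

Conversely, take $s=(1-\nu)/N$ in \eqref{rot}. Then $\tanh^2r_N\to\nu$, and $N\sinh^2\delta_N=(1-\nu)\sinh^2r_N\to\nu$.
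\end{proof}

Since $\nu\to1$ as $R\to\infty$, the first term of \eqref{rateneg} has the best constant that is independent of $R$. A term of order $R/N$ is also needed. The real line is CAT($-1$), and $Sw=w-2\Pi_{[-R/N,R/N]}(w)$, where $\Pi$ denotes projection, gives $\delta_N=R/N$ from $w^1=R$.

Unlike Theorem~\ref{T1}, Theorem~\ref{Tneg} does not give the exact worst case for finite $N$. We have not been able to prove the following statement.

\begin{conjecture}
For each $R>0$ and all sufficiently large $N$, the value $\Lambda_N(R)$ is attained by DRS for two geodesics in the hyperbolic plane.
\end{conjecture}

\section{Sublinear convergence under cocoercivity}\label{S6}
We return to Algorithm~\ref{DRS} and assume that $B$ is $\beta$-cocoercive and $A=\partial g$, where $g$ is closed, proper and convex. For $\gamma<\beta$, \cite[Conjecture 1]{AZ} asserts that
\begin{equation}\label{conj}
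\|Tw^N-w^N\|^2\le\frac{\lambda^2}{((N-1)\lambda+1)^2}\|w^1-w^\star\|^2 .
\end{equation}
Rates for the narrower class in which $B$ is a gradient were derived by Davis and Yin \cite{DY}, and for that class Liu and Hu \cite{LH} proved the case $\lambda=1$ of a conjecture of \cite{AZ} on objective values. Santamaria \cite{San} treats a monotone operator plus a subdifferential and obtains residuals of order $o(N^{-1/2})$ on each instance. As in these works, we use the values of $g$ in a potential function.

\begin{theorem}\label{Tco}
Let $B$ be $\beta$-cocoercive, let $A=\partial g$, and let $T$ have a fixed point $w^\star$. For $\gamma>0$ and $\lambda\in(0,2)$, set
\[
b=\frac\beta\gamma,\qquad K=2+\frac1b+\frac2{2-\lambda},\qquad m=\left\lceil\frac{3+2bK}{\lambda(2-\lambda)}\right\rceil .
\]
Then, for $N\ge m+2$,
\[
\|Tw^N-w^N\|^2\le\frac{\lambda}{2-\lambda+2b}\left(\theta_{N-m}+\frac{4m}{(N-m)(N-m-1)}\right)\|w^1-w^\star\|^2 .
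\]
\end{theorem}
\begin{proof}
Let $x^\star=J_{\gamma B}w^\star$. Replace $B$ by $\gamma(B(\cdot+x^\star)-Bx^\star)$ and $g$ by $\gamma(g(\cdot+x^\star)-g(x^\star)+\ip{Bx^\star}{\cdot})$, and use stepsize one. This only translates the iterates. We may thus assume that $\gamma=1$, $w^\star=0$, $B0=0$, $g\ge g(0)=0$, and that $B$ is $b$-cocoercive. Put $\mu=\lambda(2-\lambda+2b)$, $R=\|w^1\|$ and
\begin{gather*}
\xi^k=x^k-y^k,\qquad u^k=Bx^k,\qquad v^k=\xi^k-u^k\in\partial g(y^k),\\
a_k=\|w^k\|^2,\qquad c_k=\|\xi^k\|^2,\qquad G_k=g(y^k).
\end{gather*}
We write $\Delta$ for the forward difference, and we omit the index $k$ when no confusion can arise. Then $w=x+u$, $\Delta w=-\lambda\xi$ and $\Delta y=-\lambda\xi-\Delta u-\Delta\xi$.

\emph{Step 1: basic estimates.} Expanding gives
\begin{equation}\label{xw}
\ip\xi w=c_k+\ip ux+\ip vy,\qquad \ip ux\ge b\|u\|^2,\qquad\ip vy\ge G_k\ge0 .
\end{equation}
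Hence
\begin{equation}\label{da}
-\Delta a=\lambda(2-\lambda)c_k+2\lambda\left(\ip ux+\ip vy\right)\ge\lambda(2-\lambda)\ip\xi w .
\end{equation}
Let $X=\ip{\Delta u}{\Delta x}\ge b\|\Delta u\|^2$ and $Y=\ip{\Delta v}{\Delta y}\ge0$. In the same way, $\ip{\Delta\xi}{\Delta w}=\|\Delta\xi\|^2+X+Y$, and so
\begin{equation}\label{dc}
-\lambda\Delta c=(2-\lambda)\|\Delta\xi\|^2+2X+2Y .
\end{equation}
In particular, $\{c_k\}$ is nonincreasing. Bounding each term by \eqref{dc}, we get
\begin{gather}
2Y+\tfrac1\lambda\|\Delta u+\Delta\xi\|^2\le-K\Delta c,\label{K1}\\
Y-\ip\xi{\Delta u+\Delta\xi}=Y+\tfrac1\lambda\left(2X+Y+\|\Delta u\|^2+\|\Delta\xi\|^2\right)\le-K\Delta c .\label{K2}
\end{gather}
The subgradient inequality at $y^{k+1}$ reads
\begin{equation}\label{sub}
\ip v{\Delta y}\ge\Delta G-Y .
\end{equation}
Define
\[
\Phi_k=2b(2G_k+Kc_k),\qquad\Psi_k=(2-\lambda)\ip\xi w+2b\left(\ip uy+G_k+Kc_k\right).
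\]
We have $\ip uy=\ip ux-\ip u\xi$ and $2b|\ip u\xi|\le b\ip ux+c_k$. By \eqref{xw}, both $\Phi_k$ and $\Psi_k$ therefore lie between $0$ and $(3+2bK)\ip\xi w$. By \eqref{da},
\begin{equation}\label{pot}
0\le\Phi_k\le-m\Delta a_k,\qquad 0\le\Psi_k\le-m\Delta a_k .
\end{equation}

\emph{Step 2: decrease of the distance.} By \eqref{sub} and \eqref{K1},
\[
\lambda\left(\|u\|^2-c_k\right)=\lambda\|v\|^2+2\ip v{\Delta u+\Delta\xi}+2\ip v{\Delta y}\ge2\Delta G+K\Delta c .
\]
With \eqref{xw} and \eqref{da}, this gives $-\Delta a_k\ge\mu c_k+\Delta\Phi_k$. Let $\pi_k=1-(\frac m{m+1})^k$, so that $1-\pi_k=m(\pi_k-\pi_{k-1})$. We average the last inequality and $-\Delta a_k\ge\Phi_k/m$ with weights $\pi_k$ and $1-\pi_k$:
\[
-\Delta a_k\ge\mu\pi_kc_k+\pi_k\Phi_{k+1}-\pi_{k-1}\Phi_k .
\]
Summing gives $a_{k+1}\le R^2-\mu\sum_{j\le k}\pi_jc_j$. Since $\sum_{j\ge1}(1-\pi_j)=m$, we have $\sum_{j\le m}\pi_j=\sum_{j>m}(1-\pi_j)$. As $\{c_j\}$ is nonincreasing, it follows that
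\begin{equation}\label{abar}
a_k\le\bar a_k:=R^2-\mu\sum_{j=m+1}^{k-1}c_j,\qquad k\ge m+1 .
\end{equation}

\emph{Step 3: decrease of the residual.} We have $\ip{\Delta\xi}{w^{k+1}}=\lambda c_k+\Delta\ip\xi w$. Moreover, by \eqref{sub} and \eqref{K2},
\[
\ip{\Delta u}{y^{k+1}}=\Delta\ip uy-\ip\xi{\Delta y}+\ip v{\Delta y}\ge\lambda c_k+\Delta\left(\ip uy+G+Kc\right).
\]
Note that $\|y^{k+1}\|\le\|w^{k+1}\|$, because $J_AR_B$ is nonexpansive and fixes $0$. For $s>0$, we use $\|\Delta\xi-\lambda sw^{k+1}\|^2\ge0$ and $\|\Delta u-\lambda sy^{k+1}\|^2\ge0$ in \eqref{dc}. This gives
\[
-\Delta c_k\ge2s(\mu c_k+\Delta\Psi_k)-\mu s^2a_{k+1}.
\]
Let $D_k=c_k-s\bar a_k$ and $\rho=1-\mu s$. For $k\ge m+1$ we have $a_{k+1}\le\bar a_k$ by \eqref{abar}, and hence
\[
D_{k+1}-\rho D_k=\Delta c_k+2s\mu c_k-\mu s^2\bar a_k\le-2s\Delta\Psi_k .
\]
We now apply Lemma~\ref{L} with $\tau=0$ to the $M=N-m$ numbers $c_{m+1},\dots,c_N$, so that $s=1/(\mu M)$. Its weights satisfy
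\[
\omega_k-\omega_{k-1}\le\frac{1+(k-1)/M}{M-1}\le\frac2{M-1}.
\]
Also $\sum_k\Psi_k\le mR^2$ by \eqref{pot}. Summation by parts in \eqref{id} yields
\[
c_N\le\frac{\theta_M}{\mu}R^2+2s\sum_{k=1}^{M-1}(\omega_k-\omega_{k-1})\Psi_{m+k}\le\frac{R^2}\mu\left(\theta_M+\frac{4m}{M(M-1)}\right).
\]
Since $\|Tw^N-w^N\|^2=\lambda^2c_N$, the theorem follows.
\end{proof}

The next proposition shows that Theorem~\ref{Tco} is sharp up to a factor $1+O(N^{-1})$.

\begin{proposition}\label{Pco}
Let $b=\beta/\gamma$ and $\mu=\lambda(2-\lambda+2b)$. If $N\geq 2$ and $\mu N\ge(1+b)^2$, there is a linear $\beta$-cocoercive operator $B$ on $\mathbb{R}^2$ such that, with $g=0$,
\[
\|Tw^N-w^N\|^2=\frac{\lambda}{2-\lambda+2b}\,\theta_N\|w^1-w^\star\|^2 .
\]
\end{proposition}
\begin{proof}
Identify $\mathbb{R}^2$ with $\mathbb{C}$, and choose a real $\eta$ with $(1+b)^2+\eta^2=\mu N$. The operator defined by $\gamma Bx=x/(b+i\eta)$ is $\beta$-cocoercive, and $w^\star=0$. We have $x^k-y^k=w^k/(1+b+i\eta)$. Hence $\|x^k-y^k\|^2=\|w^k\|^2/(\mu N)$ and $\|w^{k+1}\|^2=(1-\frac1N)\|w^k\|^2$, which gives the claim.
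\end{proof}

Since $\theta_N>1/(eN)$, bound \eqref{conj} fails for every $\gamma$ and $\lambda$ once $N$ is large enough. For example, with $\lambda=1$ and $\gamma=\beta/2$ it fails for all $N\ge14$. The exact worst case in this class for finite $N$ remains open.

\end{document}
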